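# Consistency of Bayes factor for nonnested error distributions when the model dimension grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes factors for nonnested linear models of growing dimension have been studied for models that differ in their regressors. We treat models that differ in their error distribution, and obtain a necessary and sufficient condition for consistency that applies to every sequence of designs. Let $(q_{st})$ be the residual projection. For two positive error densities with different kurtoses and eight moments, the default Bayes factor is consistent if and only if an explicit combination $\Lambda_n$ of $\sum q_{st}^3$ and $\sum q_{st}^4$ diverges. Otherwise no selection rule is consistent. Consistency for all designs with $p$ regressors is therefore equivalent to $(n-p)/n^{3/4}\to\infty$. We find the limiting distribution of the Bayes factor at the boundary, and the thresholds for densities with more matching moments and for Student errors. We also prove a dimension-free total variation bound for projections of product measures.

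## 1. Introduction

Consider the linear regression model
$$
Y=X\beta+\sigma\varepsilon, \tag{1.1}
$$
where $X$ is an $n\times p$ matrix of full column rank that contains the intercept, $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown, and the errors are independent. There are $m=n-p\ge1$ residual degrees of freedom, and $X$ may change arbitrarily with $n$. We compare the nonnested models
$$
M_f:\ \varepsilon_t\sim f,\qquad\qquad M_g:\ \varepsilon_t\sim g, \tag{1.2}
$$
for two given densities, such as the normal and the Laplace. These are separate families in the sense of Cox [7]. Three asymptotic scenarios arise:

- **Scenario A.** $p/n\to0$.
- **Scenario B.** $p/n\to c\in(0,1)$.
- **Scenario C.** $p/n\to1$.

For normal models that differ in their regressors, Berger, Ghosh and Mukhopadhyay [4] and Moreno, Girón and Casella [14] study nested comparisons of growing dimension. Girón et al. [9] and Wang and Maruyama [18] treat nonnested ones. The latter authors show that their Bayes factor has an inconsistency region once the dimension is of order $n$, and describe it through a pseudo-distance between regression functions. Such a region depends on the prior. This raises the question of when a growing dimension by itself makes two nonnested models impossible to tell apart. The comparison (1.2) isolates that question: both models have the same regression functions, and there is a canonical Bayes factor with no hyperparameter (Berger, Pericchi and Varshavsky [5]).

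The difficulty is that each residual mixes many errors and so looks more normal than they do. Anscombe [1] corrects the residual skewness and kurtosis by means of the sums $\sum q_{st}^3$ and $\sum q_{st}^4$, and McCullagh and Pregibon [13] develop the corresponding $k$-statistics. Mammen [12] shows that the residual empirical process can be biased once $p$ is of order $\sqrt n$. These results concern particular statistics, and do not bound the information in the whole residual vector. A bound of that kind follows from the entropic central limit theorem of Bubeck and Ganguly [6]. It is of order at least $m^2/n$, and so requires $m=o(\sqrt n)$.

In this paper, we show that Anscombe's sums determine exactly when the models can be distinguished, and that the Bayes factor succeeds whenever any rule does. It is consistent for every design in Scenarios A and B. The transition lies inside Scenario C, and we determine it together with the limiting error probabilities. We are not aware of an earlier necessary and sufficient condition for this problem.

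Section 2 presents the Bayes factor, and Section 3 states the consistency results. Section 4 applies them to factorial ANOVA models. Section 5 contains concluding remarks, and the proofs are in the Appendix.

## 2. Bayes factor

Under both models we use the right Haar prior $d\beta\,d\sigma/\sigma$, which gives
$$
\operatorname{BF}[M_g:M_f]=\frac{\iint\sigma^{-n-1}\prod_t g\{(Y_t-x_t'\beta)/\sigma\}\,d\beta\,d\sigma}{\iint\sigma^{-n-1}\prod_t f\{(Y_t-x_t'\beta)/\sigma\}\,d\beta\,d\sigma}. \tag{2.1}
$$
Shifting or rescaling either density leaves (2.1) unchanged, so we take both to have mean zero and variance one.

Write
$$
Q=(q_{st})=I_n-X(X'X)^{-1}X'=UU',
$$
where $U$ is $n\times m$ and $U'U=I_m$. For $h\in\{f,g\}$, let $P_h$ be the law of $U'\varepsilon$ under $M_h$, and let $\bar P_h$ be the law of its direction $U'\varepsilon/|U'\varepsilon|$. Total variation distance is denoted by $d(P,P')=\sup_A|P(A)-P'(A)|$.

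A selection rule is *consistent* if its error probability tends to zero under each model, for every sequence of values of $(\beta,\sigma)$. The Bayes factor is consistent if it tends in probability to $\infty$ under $M_g$ and to $0$ under $M_f$. The following facts are standard consequences of invariance; see [5] for (a).

**Theorem 1.**

*(a) The Bayes factor equals the likelihood ratio $d\bar P_g/d\bar P_f$ at $U'Y/|U'Y|$. Hence it is consistent if and only if $d(\bar P_f,\bar P_g)\to1$.*

*(b) For any selection rule, the suprema over $\beta$ of the two error probabilities at $\sigma=1$ sum to at least $1-d(P_f,P_g)$.*

**Proof.** See the Appendix.

## 3. Bayes factor consistency for nonnested error distributions

Let $\kappa_j$ denote the $j$th cumulant, and put $\Delta_j=\kappa_j(g)-\kappa_j(f)$. Except in Theorem 5, we assume the following.

- **(A1)** Each of $f$ and $g$ is bounded away from zero on some interval.
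- **(A2)** For an even integer $k\ge4$, both densities have finite moments of order $2k$, $\Delta_j=0$ for $j\le k-2$, and $\Delta_k\ne0$.

Any two densities with eight moments and different kurtoses satisfy (A2) with $k=4$. Define
$$
N_j=\sum_{s,t}q_{st}^j,\qquad
\Lambda_n=\frac{\Delta_{k-1}^2}{(k-1)!}N_{k-1}+\frac{\Delta_k^2}{k!}N_k,\qquad
\rho=\max_tq_{tt}. \tag{3.1}
$$
Each $N_j$ is nonnegative, because entrywise powers of $Q$ are positive semidefinite. Our main result shows that $\Lambda_n$ acts as the effective sample size.

**Theorem 2.**

*(a) If $\Lambda_n\to\infty$, the Bayes factor is consistent.*

*(b) Suppose that $\Lambda_n$ is bounded along a subsequence. Suppose also that $f$ and $g$ are positive almost everywhere, or that $\rho\to0$ along that subsequence. Then no selection rule is consistent.*

*In particular, for positive densities and every sequence of designs, the Bayes factor is consistent if and only if $\Lambda_n\to\infty$.*

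**Proof.** See the Appendix.

Part (b) covers Bayes factors based on any other priors, and it holds even when $\sigma$ is known. Since $N_k\ge\sum_tq_{tt}^k\ge m^k/n^{k-1}$, part (a) gives a sufficient condition in terms of the dimension alone. That condition is sharp.

**Corollary 1.** *Given a sequence $p=p_n$, the Bayes factor is consistent for every sequence of designs if and only if*
$$
\frac{n-p}{n^{1-1/k}}\to\infty .
$$
*If this fails, there are designs for which no rule is consistent.*

**Proof.** See the Appendix.

Thus there is no inconsistency region in Scenarios A and B. The next result bounds the available information at every sample size.

**Theorem 3.** *There is a constant $C$, depending only on $f$ and $g$, such that for all $n$, all $m$ and every $n\times m$ matrix $U$ with orthonormal columns,*
$$
d(P_f,P_g)\le C\sqrt{\Lambda_n}.
$$
*In particular, if $\Lambda_n\to0$, the Bayes factor tends to one in probability under both models.*

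**Proof.** See the Appendix.

When $f$ is normal, Theorem 3 is a central limit theorem in total variation for $U'\varepsilon$, with a constant free of the dimension. For $m=1$ and $k=4$ the bound is of order $|\sum u_t^3|+\sum u_t^4$, where $u_t$ are the entries of $U$. These quantities also govern the one-dimensional result of Klartag and Sodin [10]. For the designs constructed in the proof of Corollary 1, the normal approximation holds for all $m=o(n^{3/4})$. By Theorem 2(a), it fails for every design when $m/n^{3/4}\to\infty$ and $\kappa_4(g)\neq0$.

We now turn to the boundary. Put $q_t^{(i)}=\sum_sq_{ts}^i$. For $h\in\{f,g\}$ and $j\le k$, define the Appell polynomials $A^h_{t,j}$ by the formal identity
$$
\sum_jA^h_{t,j}(x)\frac{z^j}{j!}=\exp\Big\{zx-\sum_{i=2}^k\kappa_i(h)\,q_t^{(i)}\frac{z^i}{i!}\Big\}. \tag{3.2}
$$
With $e=QY$ and $\hat\sigma^2=|e|^2/m$, let
$$
D_n=\sum_{j=k-1}^{k}\frac{\Delta_j}{j!}\sum_{t=1}^nA^f_{t,j}(e_t/\hat\sigma). \tag{3.3}
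$$
For normal $f$ we have $A^f_{t,3}=x^3-3q_{tt}x$ and $A^f_{t,4}=x^4-6q_{tt}x^2+3q_{tt}^2$. So $D_n$ is a residual skewness and kurtosis statistic of the type studied in [1, 13].

**Theorem 4.** *Suppose that $\rho\to0$ and $\Lambda_n\to\lambda\in(0,\infty)$. Then under both models*
$$
\log\operatorname{BF}[M_g:M_f]=D_n-\lambda/2+o_P(1).
$$
*The limiting distribution is $N(-\lambda/2,\lambda)$ under $M_f$ and $N(\lambda/2,\lambda)$ under $M_g$. Both error probabilities of the Bayes factor tend to $\Phi(-\sqrt\lambda/2)$, and no rule has an asymptotically smaller maximal error probability.*

**Proof.** See the Appendix.

Theorem 4 gives an explicit approximation to a ratio of two integrals of dimension $p+1\sim n$. Finally, heavy tails change the threshold, because a single large error can remain visible in the residuals.

**Theorem 5.** *Let $f$ be normal and let $g$ be Student's $t$ density with $\nu>2$ degrees of freedom. Put $a=\min\{3/4,\,1-2/\nu\}$ and fix $\delta>0$.*

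*(a) If $m\ge n^{a+\delta}$, the Bayes factor is consistent for every sequence of designs.*

*(b) If $m\le n^{a-\delta}$, there are designs for which $d(P_f,P_g)\to0$.*

**Proof.** See the Appendix.

The exponent changes form at $\nu=8$. So the eighth moment required in (A2) for $k=4$ cannot be replaced by any lower moment. Table 1 summarizes the thresholds.

**Table 1.** Residual degrees of freedom needed for consistency under all designs.

| Comparison | Threshold for $n-p$ |
|---|---|
| Different kurtoses, eight moments | $n^{3/4}$ |
| General $k$ in (A2) | $n^{1-1/k}$ |
| Normal against $t_\nu$, $2<\nu\le8$ | $n^{1-2/\nu+o(1)}$ |

## 4. Application

Scenario C occurs naturally in unreplicated factorial experiments, where high-order interactions serve as the error term. In this section $k=4$ and both densities are positive.

Suppose first that there are $r$ factors with $L$ levels each, and that all effects except the $r$-factor interaction are fitted. Then $n=L^r$, $m=(L-1)^r$ and $Q=(I_L-\mathbf 1\mathbf 1'/L)^{\otimes r}$. Hence
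$$
N_3=\Big\{\frac{(L-1)(L-2)}{L}\Big\}^r,\qquad
N_4=\Big\{\frac{(L-1)(L^2-3L+3)}{L^2}\Big\}^r .
$$
As $r\to\infty$, the Bayes factor is consistent if and only if $L\ge4$. For $L=3$ both sums equal $(2/3)^r$. There are then $2^r$ residual degrees of freedom, enough to estimate $\sigma$ consistently, and yet the Bayes factor tends to one.

Next consider a two-level design with $n=2^r$ runs. Effects are indexed by subsets $S\subset\{1,\dots,r\}$, with contrasts $\chi_S(x)=\prod_{i\in S}x_i$ for $x\in\{\pm1\}^r$. If the family $\mathcal R$ of effects is pooled as error, then $q_{xy}=n^{-1}\sum_{S\in\mathcal R}\chi_S(x)\chi_S(y)$. Orthogonality gives
$$
N_j=n^{2-j}\,\#\{(S_1,\dots,S_j)\in\mathcal R^j:\ S_1\triangle\cdots\triangle S_j=\emptyset\}. \tag{4.1}
$$
For symmetric errors, the Bayes factor is thus consistent exactly when the number of such quadruples is of larger order than $n^2$.

The choice of error contrasts matters as much as their number. If $\mathcal R$ consists of all interactions containing a given nonempty set of factors, then $N_3=0$ and $N_4=m^3/n^2$, so the threshold is $n^{2/3}$. For suitably scattered interactions it is $n^{3/4}$. If the residuals come instead from $m$ duplicated runs, then $N_4=m/4$, and $m\to\infty$ is enough.

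## 5. Concluding remarks

We have shown that the choice between two error distributions is governed by the single design quantity $\Lambda_n$. The default Bayes factor is consistent when $\Lambda_n$ diverges. For positive densities, no procedure is consistent otherwise. The negative results use the fact that $\beta$ is unrestricted, and strong prior knowledge about $\beta$ could supply further information.

Two questions remain. First, (A2) excludes pairs whose first differing cumulant has odd order $k-1$ while $\Delta_k=0$. For these the proofs still give consistency when $N_{k-1}\to\infty$, and the conclusion of Theorem 2(b) when $N_{k-1}+N_k$ is bounded, but they do not close the gap between the two. Second, we have not determined the growth rate of the log Bayes factor when $\Lambda_n\to\infty$.

## Appendix

Constants $C$ do not depend on $n$, $m$ or $U$. Tensors carry the Euclidean norm, and linear maps the operator norm.

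**Proof of Theorem 1.** (a) Let $p_h$ be the density of $P_h$, and put $z=U'Y$. Integrating the likelihood over $\beta$ gives $|X'X|^{-1/2}\sigma^{-m}p_h(z/\sigma)$. Integrating this against $d\sigma/\sigma$ gives
$$
|X'X|^{-1/2}|z|^{-m}\int_0^\infty x^{m-1}p_h(xz/|z|)\,dx .
$$
The last integral is the density of $\bar P_h$ at $z/|z|$.

(b) Take $\sigma=1$ and $X\beta=c(I-Q)G$, with $G$ standard normal. Observing $Y$ is equivalent to observing $(U'\varepsilon,(I-Q)(\varepsilon+cG))$. For fixed $n$, as $c\to\infty$, the distance between this pair and the independent pair $(U'\varepsilon,c(I-Q)G)$ tends to zero. The distance between the two marginal laws of $Y$ therefore tends to $d(P_f,P_g)$. ∎

### Notation

Let $u_t\in\mathbb R^m$ be the rows of $U$, and put $\rho_t=|u_t|^2=q_{tt}$. Let $U_j$ map the $t$th coordinate vector of $\mathbb R^n$ to $u_t^{\otimes j}$, and put $T_j=\sum_tu_t^{\otimes j}$. The Gram matrix of $U_j$ is the entrywise power $Q^{\circ j}$. Schur's inequality $\|A\circ B\|\le\max_tA_{tt}\,\|B\|$ for positive semidefinite matrices gives
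$$
\|U_j\|^2=\|Q^{\circ j}\|\le\rho^{j-1},\qquad \|T_j\|^2=N_j. \tag{A.1}
$$
Since $|q_{st}|\le\rho\le1$ and $\sum_{s,t}q_{st}^2=m$,
$$
\sum_t\rho_t^k\le N_k\le C\Lambda_n,\qquad N_j\le\rho^{j-k}N_k\ \ (j\ge k),\qquad \Lambda_n\le C\rho m. \tag{A.2}
$$

For $a\in\{1,\dots,n\}^j$, let
$$
S_j(a)=\sum_t\prod_{i=1}^jq_{ta_i}=\langle T_j,u_{a_1}\otimes\cdots\otimes u_{a_j}\rangle .
$$
Then $\|S_j\|=\|T_j\|$ and $U_1^{\otimes j}S_j=T_j$. Let $S_j^\circ$ be $S_j$ with all entries having a repeated index set to zero. The entries with $a_1=a_2$ form the array $(U_2'\otimes U_1'\otimes\cdots\otimes U_1')T_j$. So (A.1) gives
$$
\|S_j-S_j^\circ\|\le C\sqrt{\rho N_j}. \tag{A.3}
$$
Finally, define
$$
V=\sum_{j=k-1}^k\frac{\Delta_j}{j!}\sum_aS_j^\circ(a)\,\varepsilon_{a_1}\cdots\varepsilon_{a_j}.
$$
Here and below the term $j=k-1$ is omitted if $\Delta_{k-1}=0$. For any independent standardized errors, $EV=0$ and $EV^2\le\Lambda_n$.

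### The statistic $D_n$

**Lemma 1.** *Let the errors be independent and standardized, with uniformly bounded third absolute moments. If $\rho\to0$ and $\Lambda_n\to\lambda\in[0,\infty)$, then $V\Rightarrow N(0,\lambda)$.*

**Proof.** By (A.3), $EV^2\to\lambda$, so we may assume $\lambda>0$. Passing to subsequences, we may also assume that the variance of each homogeneous part converges.

Viewed as a matrix with $i$ indices on one side, $T_j$ equals $U_iU_{j-i}'$. For $1\le i<j$ its operator norm is at most $\rho^{(j-2)/2}\to0$. Since $\|T_j\|$ is bounded, all contractions of $T_j$ with itself over $1,\dots,j-1$ indices tend to zero. By (A.3), the same holds for $S_j^\circ$.

Multiple Wiener integrals of distinct fixed orders, with convergent variances and vanishing contractions, are jointly asymptotically normal [16, 17]. This proves the claim for normal errors.

The influence of each coordinate on $V$ is at most $C\rho$, by the same operator bound. The invariance principle [15, Theorem 2.1] states that a multilinear polynomial of bounded degree, unit variance and vanishing maximal influence has asymptotically the same law for our errors as for normal ones. This proves the general case. ∎

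**Lemma 2.** *If $m\to\infty$, then under $M_h$,*
$$
D_n=\Lambda_n1\{h=g\}+V+O_P\big(\sqrt\rho\,(1+\sqrt{\Lambda_n})\big).
$$

**Proof.** Put $r=Q\varepsilon$ and $\theta=\sigma/\hat\sigma$, so that $e/\hat\sigma=\theta r$. The variable $|r|^2/m$ has mean one and variance at most $C/m$. Hence $\theta-1=O_P(m^{-1/2})$.

Let $H_l$ be the Appell polynomials of $h$ itself, with formal generating function $e^{zx}/Ee^{z\varepsilon_1}$. Then $H_1(x)=x$ and $EH_l(\varepsilon_1)=0$ for $1\le l\le k$. Factorizing (3.2) over the errors gives
$$
A^h_{t,j}(r_t)=\sum_a\prod_{i=1}^jq_{ta_i}\,H_a,\qquad H_a=\prod_sH_{l_s}(\varepsilon_s),
$$
where $l_s$ is the multiplicity of $s$ in $a$. The $H_a$ have bounded second moments. They are orthogonal unless they involve the same set of indices, and only boundedly many tuples share a set. Consequently, for $c\in\mathbb R^n$ and $1\le l\le k$,
$$
E\Big(\sum_tc_tA^h_{t,l}(r_t)\Big)^2\le C\,c'Q^{\circ l}c\le C|c|^2. \tag{A.4}
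$$
The same orthogonality, applied to tuples with a repeated index, gives by (A.3)
$$
\sum_{j=k-1}^k\frac{\Delta_j}{j!}\sum_tA^h_{t,j}(r_t)=V+O_P(\sqrt{\rho\Lambda_n}). \tag{A.5}
$$

By (3.2),
$$
A^f_{t,j}(\theta r_t)=\sum_{l=0}^j\binom jl\theta^lA^h_{t,l}(r_t)\,b_{t,j-l}(\theta),
$$
where
$$
\sum_ib_{t,i}(\theta)\frac{z^i}{i!}=\exp\Big\{\sum_{i=2}^k\big(\theta^i\kappa_i(h)-\kappa_i(f)\big)q_t^{(i)}\frac{z^i}{i!}\Big\}.
$$
Thus $b_{t,0}=1$ and $b_{t,1}=0$. For $2\le i\le k$, a product of two or more terms of the exponent can contribute to $b_{t,i}$ only through orders at most $k-2$, where the cumulants agree. Since $|q_t^{(i)}|\le\rho_t$,
$$
b_{t,i}(\theta)=\big(\theta^i\kappa_i(h)-\kappa_i(f)\big)q_t^{(i)}+(\theta-1)^2R_{t,i}(\theta),
$$
where $R_{t,i}$ is a polynomial with coefficients $O(\rho_t^2)$. We now sum over $t$ and $j$ as in (3.3), and distinguish three kinds of terms.

*Terms with $l=j$.* These give (A.5), with an additional error $O_P(\sqrt{\Lambda_n/m})$.

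*Terms with $l=0$.* These give $\Lambda_n1\{h=g\}+O_P(\Lambda_n/\sqrt m+\rho)$, because $\sum_t\rho_t^2\le\rho m$.

*Terms with $1\le l\le j-2$.* The difference $b_{t,j-l}(\theta)-b_{t,j-l}(1)$ is $\theta-1$ times a polynomial with coefficients $O(\rho_t)$. Applying (A.4) to each coefficient shows that these differences contribute $O_P(\sqrt\rho)$. The value $b_{t,j-l}(1)$ is zero unless $h=g$, $j=k$ and $l=1$. In that case it is the $t$th entry of $c=\Delta_{k-1}Q^{\circ(k-1)}\mathbf 1$. By (A.1),
$$
|c|^2\le\Delta_{k-1}^2\rho^{k-2}N_{k-1}\le C\rho\Lambda_n,
$$
so (A.4) bounds its contribution by $O_P(\sqrt{\rho\Lambda_n})$.

Since $\Lambda_n\le C\rho m$, all the errors have the stated order. ∎

### Comparison of the residual laws

We first replace each density by a normal mixture with the same moments, and then interpolate between the two mixtures. Moment matching with a Gaussian component is borrowed from random matrix theory [8]. Splitting off a smooth part of a density is used as in [2], and the cumulant expansion goes back to [3].

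**Lemma 3.** *Let the density $h$ be bounded away from zero on an interval and have finite moments of order $l\ge2$.*

*(i) For every small enough $\tau>0$ there is a finitely supported law $\mu$ such that $\tilde h=\mu*N(0,\tau^2)$ has the same first $l$ moments as $h$.*

*(ii) Let $\tilde h$ be any finite normal mixture with these moments. For $B\subset\{1,\dots,n\}$, let $P_{h,B}$ be the law of $U'\varepsilon$ when the errors have density $\tilde h$ on $B$ and $h$ elsewhere. Then, with $C$ independent of $B$,*
$$
d(P_{h,B},P_{\tilde h})\le C\sum_{t\notin B}\int\min\big\{|x\sqrt{\rho_t}|^l,|x\sqrt{\rho_t}|^{l+1}\big\}(h+\tilde h)(x)\,dx. \tag{A.6}
$$

**Proof.** (i) The moment vectors of finitely supported laws form a convex set whose closure contains that of $h$. If the latter were not an interior point, a supporting hyperplane would give a nonconstant nonnegative polynomial with zero integral against $h$. This is impossible. The moment vector obtained by formally removing $N(0,\tau^2)$ is continuous in $\tau$, so it lies in the set for small $\tau$.

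(ii) Let $b$ be a shifted and rescaled version of the density proportional to $e^{-1/(1-x^2)}$ on $(-1,1)$. Choose it so that $h,\tilde h\ge\gamma b$ for some $\gamma\in(0,1/2]$. Write
$$
h=\gamma b+(1-\gamma)h_1,\qquad \tilde h=\gamma b+(1-\gamma)\tilde h_1 .
$$
The first $l$ moments of $h_1$ and $\tilde h_1$ agree. For $t\notin B$, select the component $b$ under both laws by the same independent Bernoulli$(\gamma)$ variables $\zeta_t$. Put
$$
A=B\cup\{t\notin B:\zeta_t=1\},\qquad \Gamma=\sum_{t\in A}u_tu_t',\qquad \Xi=\sum_{t\notin B}(\zeta_t-\gamma)u_tu_t' .
$$
Then $\Gamma\succeq\gamma I+\Xi$.

*The matrix $\Gamma$ is well conditioned.* The noncommutative Khintchine inequality [11] states that $E\operatorname{tr}(\sum\pm K_t)^{2l}\le C_l\operatorname{tr}(\sum K_t^2)^l$ for symmetric matrices $K_t$ and independent random signs. After symmetrization it gives
$$
E\operatorname{tr}\Xi^{2l}\le C\operatorname{tr}\Big(\sum_{t\notin B}\rho_tu_tu_t'\Big)^l\le C\sum_{t\notin B}\rho_t^{l+1}.
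$$
For the last step, Jensen's inequality gives $(\sum\rho_t\langle u_t,y\rangle^2)^l\le\sum\rho_t^l\langle u_t,y\rangle^2$ for unit vectors $y$, and we sum over an eigenbasis. So $\Gamma\succeq\gamma I/2$ except with probability at most $C\sum_{t\notin B}\rho_t^{l+1}$. This is bounded by the right side of (A.6).

*The errors in $A$ smooth every test.* Fix $A$ with $\Gamma\succeq\gamma I/2$. Let $\pi=\prod_{t\in A}\pi_t$ be the joint density of these errors, so each $\pi_t$ is $b$ or $\tilde h$. For measurable $F$ with values in $[0,1]$, put
$$
F_A(x)=EF\Big(x+\sum_{t\in A}u_t\varepsilon_t\Big).
$$
Any $y\in\mathbb R^m$ equals $\sum_{t\in A}w_tu_t$, where $w_t=u_t'\Gamma^{-1}y$ and $|w|^2\le2|y|^2/\gamma$. Hence $|\partial_y^jF_A|\le\int|\partial_w^j\pi|$. Moreover,
$$
\frac{\partial_w^j\pi}{\pi}=\sum_{|\alpha|=j}\frac{j!}{\alpha!}\,w^\alpha\prod_t\frac{\pi_t^{(\alpha_t)}}{\pi_t}.
$$
Each factor with $\alpha_t\ge1$ has mean zero and finite variance under $\pi_t$. Terms with different supports are therefore orthogonal, and the second moment is at most $C_j|w|^{2j}$. It follows that $|\partial_y^jF_A|\le C_j|y|^j$.

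*Replacement.* Replace the errors outside $A$ one at a time, from $h_1$ to $\tilde h_1$. Expand $F_A$ to order $l$ in the direction $u_t$. The polynomial terms cancel, and the remainder is at most $C\min\{|x\sqrt{\rho_t}|^l,|x\sqrt{\rho_t}|^{l+1}\}$. Summing over $t$ proves (A.6). ∎

From now on, fix $\tilde f=\mu_0*N(0,\tau^2)$ and $\tilde g=\mu_1*N(0,\tau^2)$ as in Lemma 3, with $l=2k$ and a common $\tau$. By dominated convergence there is a bounded function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that for $h\in\{f,g\}$,
$$
d(P_{h,B},P_{\tilde h})\le N_k\,\omega(\eta)\qquad\text{whenever }\max_{t\notin B}\rho_t\le\eta . \tag{A.7}
$$

For $v\in[0,1]$, let $\mu_v=(1-v)\mu_0+v\mu_1$. Write $E_v$ for expectation when $\varepsilon_t=\xi_t+\tau G_t$, with $\xi_t\sim\mu_v$ and $G_t\sim N(0,1)$ all independent.

**Lemma 4.** *Let $F:\mathbb R^m\to[0,1]$ be measurable, and put $\psi(v)=E_vF(U'\varepsilon)$. Uniformly in $F$ and $v$:*

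*(i) $|\psi'(v)|\le C(\sqrt{\Lambda_n}+\Lambda_n)$.*

*(ii) If $\Lambda_n$ is bounded, then $\psi'(v)=E_v[F(U'\varepsilon)V]+O(\sqrt\rho)$.*

**Proof.** Put $\bar F(x)=EF(x+\tau U'G)$, where $U'G\sim N(0,I_m)$. Gaussian integration by parts and the orthogonality of Hermite polynomials give, for every tensor $T$ of order $j$,
$$
|\langle T,\nabla^j\bar F(x)\rangle|\le\sqrt{j!}\,\tau^{-j}\|T\|. \tag{A.8}
$$

We also need a one-dimensional expansion. Let $\chi$ be a finitely supported signed measure, and let $c_j$ be the Taylor coefficients at zero of $\int e^{zx}d\chi\big/\int e^{zx}d\mu_v$. For each $J$ and all smooth $\phi$,
$$
\int\phi\,d\chi=\sum_{j=0}^Jc_j\int\phi^{(j)}d\mu_v+\int\phi^{(J+1)}(x)K(x)\,dx, \tag{A.9}
$$
with $K$ bounded and compactly supported. Indeed, the left side minus the sum vanishes on polynomials of degree at most $J$, and Taylor's formula with integral remainder supplies $K$. In both uses below, the bounds are uniform in $v$.

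(i) Take $\chi=\mu_1-\mu_0$, so that $c_j=\partial_v\kappa_j(\mu_v)/j!$. The law $\mu_v$ has mean zero, and its moments through order $k-2$ do not depend on $v$. Hence $c_j=\Delta_j/j!$ for $j\le k$.

Differentiate $\psi(v)=E_v\bar F(U'\xi)$ coordinate by coordinate, and apply (A.9) with $J=2k$. The terms of order $j$ add up to $c_jE_v\langle T_j,\nabla^j\bar F\rangle$. By (A.8), the remainders total at most $C\sum_t\rho_t^{k+1/2}$. Using (A.2) for the orders above $k$, we get
$$
\psi'(v)=\sum_{j=k-1}^k\frac{\Delta_j}{j!}E_v\langle T_j,\nabla^j\bar F(U'\xi)\rangle+O\big(\sqrt\rho\,(\sqrt{N_k}+N_k)\big). \tag{A.10}
$$
Part (i) now follows from (A.8).

(ii) For distinct $a_1,\dots,a_j$, integration by parts in the variables $G_{a_i}$ gives
$$
E_v\Big[F(U'\varepsilon)\prod_i\varepsilon_{a_i}\Big]=E_v\prod_i\big(\xi_{a_i}+\tau^2\partial_{u_{a_i}}\big)\bar F(U'\xi).
$$
Use (A.9) with $\chi(dx)=x\,\mu_v(dx)$ and $J=k$. Since $\operatorname{Var}\xi_1+\tau^2=1$,
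$$
E_v[\xi_1\phi(\xi_1)+\tau^2\phi'(\xi_1)]=E_v\phi'(\xi_1)+\sum_{l=2}^kc_lE_v\phi^{(l)}(\xi_1)+\int\phi^{(k+1)}K .
$$
Apply this in each of the $j$ coordinates, multiply by $S_j^\circ(a)$, and sum over $a$. Each of the $j$ positions receives either a derivative order $l_i\in\{1,\dots,k\}$ or the remainder. There are three cases.

*All orders equal one.* By (A.3) and (A.8), this term is
$$
E_v\langle U_1^{\otimes j}S_j^\circ,\nabla^j\bar F\rangle=E_v\langle T_j,\nabla^j\bar F\rangle+O(\sqrt\rho).
$$

*No remainder occurs, and some $l_i\ge2$.* The derivative of $\bar F$ is paired with $(U_{l_1}\otimes\cdots\otimes U_{l_j})S_j^\circ$. This tensor has norm $O(\sqrt\rho)$ by (A.1).

*The remainder occupies a nonempty set $I$ of positions.* Fix the indices $a_I$ in those positions. All other coordinates are integrated against $\mu_v$, whatever the remaining indices are. So we may sum over the remaining indices inside the integral and then use (A.1) and (A.8). The total is at most
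$$
C\sum_{a_I}\prod_{i\in I}\rho_{a_i}^{(k+1)/2}\,\|S_j^\circ(a_I,\cdot)\|\le C\Big(\sum_t\rho_t^{k+1}\Big)^{|I|/2}\|S_j^\circ\|=O(\sqrt\rho),
$$
by the Cauchy–Schwarz inequality and (A.2).

Thus $E_v[FV]$ equals the main term of (A.10) up to $O(\sqrt\rho)$. ∎

**Lemma 5.** *Consider any sequence of matrices $U$ with $\rho\to0$ and $\Lambda_n\to\lambda\in[0,\infty)$. If $0\le F_n\le1$ and $\int F_n\,dP_f\to\alpha$, then*
$$
\limsup\int F_n\,dP_g\le\Phi\big(\Phi^{-1}(\alpha)+\sqrt\lambda\big).
$$
*In particular, $\limsup d(P_f,P_g)\le2\Phi(\sqrt\lambda/2)-1$. The same statements hold for $(\tilde f,\tilde g)$.*

**Proof.** By (A.7) with $B=\emptyset$, it suffices to treat $(\tilde f,\tilde g)$.

Lemma 1 applies along every sequence of values of $v$, and $E_vV^2$ is bounded. So, uniformly in $v$, we can couple $V$ with a standard normal $Z$ such that $E|V-\sqrt\lambda Z|\to0$. Any random variable $F\in[0,1]$ satisfies $E[FZ]\le\mathcal I(EF)$, where $\mathcal I=\Phi'\circ\Phi^{-1}$ and $\mathcal I(0)=\mathcal I(1)=0$. Indeed, for a given mean the maximum is attained by the indicator of an upper tail of $Z$.

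By Lemma 4, the functions $\psi_n(v)=E_vF_n$ are uniformly Lipschitz and satisfy
$$
\psi_n'\le\sqrt\lambda\,\mathcal I(\psi_n)+o(1).
$$
Every subsequential uniform limit $\psi$ therefore satisfies $\psi'\le\sqrt\lambda\,\mathcal I(\psi)$ almost everywhere. So $\Phi^{-1}(\psi)$ increases at rate at most $\sqrt\lambda$ on any interval where $0<\psi<1$. In particular, $\psi$ cannot leave zero. This proves the first claim, and maximizing over $\alpha$ gives the second. ∎

### Proofs of the main results

**Proof of Theorem 2.** (a) By (A.2), $m\to\infty$. Lemma 2 and $EV^2\le\Lambda_n$ give $D_n/\Lambda_n\to1\{h=g\}$ in probability under $M_h$. The statistic $D_n$ depends only on the direction of $U'Y$. Hence $d(\bar P_f,\bar P_g)\to1$, and Theorem 1(a) applies.

(b) Work along a subsequence on which $\Lambda_n\le K$, with $K>0$. By Theorem 1(b), it suffices to show that $\limsup d(P_f,P_g)<1$. If $\rho\to0$, this follows from Lemma 5. So suppose that $f$ and $g$ are positive almost everywhere. For $\eta>0$, put $B_\eta=\{t:\rho_t>\eta\}$. By (A.2), $|B_\eta|\le CK\eta^{-k}$.

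*Step 1: the normal mixtures.* By Lemma 5 and a subsequence argument, there is $\eta_0>0$ such that
$$
d(P_{\tilde f},P_{\tilde g})\le2\Phi(\sqrt K)-1 \tag{A.11}
$$
for every matrix with orthonormal columns, $\Lambda_n\le K$ and $\rho\le\eta_0$.

Let $\mathcal E$ be the span of $\{u_t:t\in B_{\eta_0}\}$, and let the columns of $W$ be an orthonormal basis of $\mathcal E^\perp$. The matrix $UW$ has orthonormal columns, and all its rows have squared norm at most $\eta_0$. Its tensors are $(W')^{\otimes j}T_j$, so none of its sums $N_j$ exceeds that of $U$. Thus (A.11) holds for $UW$, trivially so if $\mathcal E^\perp=\{0\}$.

Now compare
$$
Z=U'\xi+\tau U'G,\qquad Z^*=WW'U'\xi+\tau U'G .
$$
The component of $Z^*$ in $\mathcal E$ is independent of the rest and has the same law under both mixtures. The rest is $(UW)'\varepsilon$. So the distance between the two laws of $Z^*$ obeys (A.11).

Given $\xi$, the vectors $Z$ and $Z^*$ are normal with covariance $\tau^2I$. The squared distance between their means has expectation at most $\dim\mathcal E$, which is bounded. Hence, under each mixture, their laws are mutually contiguous. Tests that separated the two laws of $Z$ along a subsequence would then separate those of $Z^*$, contradicting (A.11). Therefore
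$$
\limsup d(P_{\tilde f},P_{\tilde g})=1-c\quad\text{for some }c>0 .
$$

*Step 2: the original densities.* By (A.7), we can fix $\eta$ so small that $d(P_{h,B_\eta},P_{\tilde h})\le c/3$ for both $h$. Then
$$
\limsup d(P_{f,B_\eta},P_{g,B_\eta})\le1-c/3 .
$$
The law $P_{h,B_\eta}$ arises from $P_h$ by changing a bounded number of errors from $h$ to $\tilde h$. Since $h>0$ almost everywhere, it is contiguous with respect to $P_h$. Tests separating $P_f$ from $P_g$ along a subsequence would also separate $P_{f,B_\eta}$ from $P_{g,B_\eta}$, which is impossible. ∎

**Proof of Corollary 1.** Sufficiency follows from Theorem 2(a) and $N_k\ge m^k/n^{k-1}$.

For necessity, we construct a design for any $m=o(n)$. Let $n_1=2^r\in(n/2,n]$. Use a two-level factorial design on $n_1$ observations, and fit the remaining observations exactly. Choose the $m$ error contrasts at random, without replacement, from the $n_1/2$ subsets of odd size. The intercept is then fitted. Also $\rho=m/n_1$, and $N_j=0$ for odd $j$ by (4.1).

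Consider the $m^k$ ordered $k$-tuples of draws. In at most $Cm^{k/2}$ of them, every draw occurs an even number of times. For any other tuple, condition on all its draws except one that occurs an odd number of times. The symmetric difference is then empty with probability at most $1/(n_1/2-k)$. By (4.1), some choice of contrasts satisfies
$$
N_k\le C\Big(\frac{m^k}{n^{k-1}}+\frac{m^{k/2}}{n^{k-2}}\Big). \tag{A.12}
$$
The second term tends to zero. Along any subsequence with $m=O(n^{1-1/k})$, this design has $\Lambda_n$ bounded and $\rho\to0$, so Theorem 2(b) applies. ∎

**Proof of Theorem 3.** Combining (A.7), with $B=\emptyset$, and Lemma 4(i) gives
$$
d(P_f,P_g)\le C(\sqrt{\Lambda_n}+\Lambda_n).
$$
Since $d\le1$, the term $\Lambda_n$ can be absorbed. The last assertion follows from Theorem 1(a) and $d(\bar P_f,\bar P_g)\le d(P_f,P_g)$. ∎

**Proof of Theorem 4.** By (A.2), $m\to\infty$. Lemmas 1 and 2 give $D_n\Rightarrow N(0,\lambda)$ under $M_f$ and $D_n\Rightarrow N(\lambda,\lambda)$ under $M_g$.

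Fix $c\in\mathbb R$, and let $\mathcal A_c=\{D_n-\lambda/2>c\}$. The limiting size and power of this test are those of the Neyman–Pearson test with threshold $e^c$ between the two normal laws. By Lemma 5, $\mathcal A_c$ therefore maximizes $\bar P_g(\mathcal A)-e^c\bar P_f(\mathcal A)$ up to $o(1)$. The exact maximizer is $\{\operatorname{BF}>e^c\}$, so
$$
\int_{\mathcal A_c\triangle\{\operatorname{BF}>e^c\}}|d\bar P_g-e^c\,d\bar P_f|\to0 .
$$
For fixed $\delta>0$, on $\{|\log\operatorname{BF}-c|>\delta\}$ the integrand dominates a positive multiple of $d\bar P_f+d\bar P_g$. So, with probability tending to one under both models, either $\log\operatorname{BF}$ is within $\delta$ of $c$, or it lies on the same side of $c$ as $D_n-\lambda/2$.

Apply this to a finite grid of values of $c$ with mesh $\delta$. Since $D_n$ is tight and $\delta$ is arbitrary, we obtain $\log\operatorname{BF}=D_n-\lambda/2+o_P(1)$. The limiting laws and error probabilities follow. Optimality follows from Theorem 1(b) and Lemma 5. ∎

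**Proof of Theorem 5.** For $\nu>8$, both parts follow from Corollary 1, Theorem 3 and (A.12). Let $2<\nu\le8$, so that $a=1-2/\nu$.

(a) Consider the statistic
$$
R_n=\max_{t:\rho_t>0}\frac{|e_t|}{\hat\sigma\sqrt{\rho_t}},
$$
which depends only on the direction of $U'Y$. Under normal errors, $R_n=O_P(\sqrt{\log n})$.

Under $M_g$, the events $\{\sqrt{\rho_t}\,|\varepsilon_t|>(\log n)^2\}$ are independent. Their probabilities sum to at least a positive constant times
$$
\frac{\sum_t\rho_t^{\nu/2}}{(\log n)^{2\nu}}\ge\frac{n(m/n)^{\nu/2}}{(\log n)^{2\nu}}\to\infty .
$$
So one of them occurs with probability tending to one. Given that the first has index $t$, the other errors are independent and symmetric, with variances at most one. Hence $\sum_{s\ne t}q_{ts}\varepsilon_s/\sqrt{\rho_t}$ has conditional second moment at most one. Since $\hat\sigma/\sigma=O_P(1)$, we get $R_n>\log n$ with probability tending to one. Theorem 1(a) gives consistency.

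(b) Use the design in (A.12) with $k=4$. It has $\rho\le2m/n$, $N_3=0$ and $N_4\to0$. Choose $\nu_1\in(2,\nu)$ with $m=o(n^{1-2/\nu_1})$, and put $l=\lfloor\nu_1\rfloor$. Let $g^*$ be a finite normal mixture matching the first $l$ moments of $g$, taking $g^*=f$ if $l\le3$. Since $\min\{|x|^l,|x|^{l+1}\}\le|x|^{\nu_1}$, Lemma 3 gives
$$
d(P_g,P_{g^*})\le Cn(m/n)^{\nu_1/2}\to0 .
$$
If $l\ge4$, Theorem 3 applies to $(f,g^*)$ and gives $d(P_f,P_{g^*})\le C\sqrt{N_4}\to0$. ∎
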